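# How far can a multidimensional filter let the constraint violation grow?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence proofs for multidimensional filter trust-region methods assume that the iterates stay bounded. We ask which bound on the constraint violation such a method enforces by itself when only Lipschitz-type constants are given. We consider $d\ge2$ constraints, a filter that tests the trial point itself, and a trust-region radius that may grow geometrically without a cap. If dominated filter entries are removed, the worst-case violation reached before the model gradient falls below $\varepsilon$ is $2\uparrow^d\Theta(\varepsilon^{-2})$ in Knuth's arrow notation. The same holds for the number of iterations, and no primitive recursive function of $d$ and $1/\varepsilon$ bounds either quantity. If all entries are kept, both are a tower of exactly $2^d-1$ exponentials of $\Theta(\varepsilon^{-2})$. The lower bounds use smooth systems with bounded derivatives and exact Gauss–Newton steps. With any fixed cap on the radius, the violation is bounded independently of $\varepsilon$.

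**Keywords:** feasibility problem, multidimensional filter, trust-region, unbounded iterates, Dickson's lemma, Ackermann function

## 1 Introduction

We consider the feasibility problem of Kaiser and Thekale [9], which asks for $x\in\mathbb R^n$ with

$$c_{\mathcal E}(x,u(x))=0,\qquad c_{\mathcal I}(x,u(x))\le0 .$$

Here $u$ is expensive, while the $p$ equations $c_{\mathcal E}$ and the $q$ inequalities $c_{\mathcal I}$ are cheap. We put $d:=p+q$, assume $d\ge2$, and write

$$\vartheta(x):=\begin{pmatrix}c_{\mathcal E}(x,u(x))\\ [c_{\mathcal I}(x,u(x))]_+\end{pmatrix},\qquad f(x):=\tfrac12\|\vartheta(x)\|^2 .$$

Filters were introduced by Fletcher and Leyffer [5]. The multidimensional filter of Gould, Leyffer and Toint [6], which underlies FILTRANE [7], can accept a trial point that increases $f$, provided it improves on each stored residual in some component. The method of [9] uses this filter with a restriction: its Steps 3 and 5 pass a point to the filter only if the point does not increase $f$. Its analysis, which builds on [6], also assumes that the iterates and the constraint values are bounded. This suggests a question. *If the restriction and the boundedness assumption are both dropped, how large can the violation become?*

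To state the answer, let $E^{(t)}$ denote the $t$-fold iterate of a function $E$, and define on the nonnegative integers

$$E_0(t):=2t,\qquad E_{i+1}(t):=E_i^{(t)}(1).$$

Thus $E_1(t)=2^t$, $E_2(t)$ is a tower of $t$ twos, and $E_d(t)=2\uparrow^dt$. These functions are increasing, and $2^t\le E_i(t)\le E_{i+1}(t)$ for $i\ge1$.

Let $N$ be the number of iterations needed to bring the model gradient down to $\varepsilon$, and let $M$ be the largest violation on the way. Under the Lipschitz-type assumptions of Section 2, we prove the following for fixed $d$ and small $\varepsilon$.

| Variant | Worst case | Theorems |
|---|---|---|
| dominated entries removed, radius uncapped | $M$ and $N$ are $E_d(\Theta(\varepsilon^{-2}))$ | 1, 4 |
| all entries kept, radius uncapped | $M$ and $N$ are $E_1^{(2^d-1)}(\Theta(\varepsilon^{-2}))$ | 2, 5 |
| radius capped | $M=O(1)$ | 3 |

Removing dominated entries may look like bookkeeping, but it makes the number of constraints the number of arrows. The effect also occurs on a single problem that does not depend on $\varepsilon$, where the sharp rate is $E_d(\Theta(\log(1/\varepsilon)))$. For standard parameter values, growth with $d-1$ arrows occurs even with full Newton steps on a square system (Theorem 6). These lower bounds do not apply to the restricted method printed in [9]. They show what its restriction prevents.

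For comparison, monotone trust-region methods need $O(\varepsilon^{-2})$ iterations [8]; see [11] for recent bounds on Gauss–Newton methods. We know of no earlier non-elementary lower bound for a trust-region method. The combinatorial background is Dickson's lemma [3], whose quantitative form is known to be Ackermannian [4, 10]. We borrow the decomposition into cells and the use of lexicographically decreasing sequences from Figueira, Figueira, Schmitz and Schnoebelen [4]. Building a hard function by interpolating prescribed iterates follows Cartis, Gould and Toint [1]. What is new is that the filter, despite its relative margin, can be driven through such sequences by exact model minimizers, and that the resulting growth can be determined sharply.

Section 2 states the algorithm. Sections 3 and 4 prove the upper and lower bounds. Section 5 evaluates them for standard parameters, and Section 6 concludes.

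## 2 A filter trust-region algorithm without a boundedness assumption

### 2.1 The general setting

The norm $\|\cdot\|$ is Euclidean. Absolute values and inequalities of vectors are componentwise, and $\vartheta_k:=\vartheta(x_k)$.

The filter is a finite set $F\subset\mathbb R^d_+$. Fix $\gamma_\vartheta\in(0,1/\sqrt d)$. As in [9], a vector $z\ge0$ is *acceptable* if for every $z'\in F$ there is an index $i$ with

$$z_i\le z'_i-\gamma_\vartheta\min(\|z\|,\|z'\|). \tag{1}$$

We compare two ways of inserting $z$ into $F$.

* *With removal*, as in [9], all older entries $z'\ge z$ are deleted.
* *Without removal*, all entries are kept.

All results also hold with the larger margin $\gamma_\vartheta\|z'\|$. The upper bounds use only (1), and the examples satisfy the stronger test.

### 2.2 On the computation of the trial point

In iteration $k$, the function $u$ is replaced by a model $m_k^u$. Let $m_k$ be the resulting model of $f$, and let $g_k:=\nabla m_k(x_k)$. The trial point is $x_k^+=x_k+s_k$. We fix $\kappa\ge1$ and assume the following.

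**Assumption 1** *(Functions)* We have $\|\vartheta_0\|\le1$, and $\|\vartheta(x)-\vartheta(y)\|\le\kappa\|x-y\|_\infty$ for all $x,y$.

**Assumption 2** *(Models and trial points)* For all $k$, we have $m_k(x_k)=f(x_k)$, $\|g_k\|\le\kappa\|\vartheta_k\|$ and

$$m_k(x_k)-m_k(x_k^+)\ge\frac{\|g_k\|}{\kappa}\min\Big(\frac{\|g_k\|}{1+\|\vartheta_k\|},\delta_k\Big), \tag{2}$$

where $\delta_k$ is the trust-region radius. If $\|s_k\|_\infty\le\delta_k\le1$, then also

$$|f(x_k^+)-m_k(x_k^+)|\le\kappa(1+\|\vartheta_k\|)\delta_k^2 . \tag{3}$$

Conditions (2) and (3) are the usual decrease and accuracy conditions [2], corresponding to (7) and (10) in [9]. We have made their dependence on the size of the residual explicit. Since the models are accurate in every iteration, no model improvement steps are needed.

### 2.3 The algorithm

The constants satisfy $0<\gamma_0\le\gamma_1<1<\gamma_2$, $0<\eta_1<\eta_2<1$ and $\kappa_\delta>1$.

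**Algorithm 1** Multidimensional filter trust-region algorithm

**Step 0: (Initialization)** Given $x_0$, set $\delta_0=1$, $F=\emptyset$, RESTRICT = false and $k=0$.

**Step 1: (Trial point)** Stop if $g_k=0$. Otherwise compute $s_k$ with $\|s_k\|_\infty\le\kappa_\delta\delta_k$, and with $\|s_k\|_\infty\le\delta_k$ if RESTRICT = true.

**Step 2: (Evaluation)** Compute $\rho_k=(f(x_k)-f(x_k^+))/(m_k(x_k)-m_k(x_k^+))$.

**Step 3: (Acceptance test)**

* If $\|s_k\|_\infty\le\delta_k$ and $\rho_k\ge\eta_1$, call the iteration *successful*, and set $x_{k+1}=x_k^+$ and RESTRICT = false.
* Otherwise, if $|\vartheta(x_k^+)|$ is acceptable, insert it into $F$, and set $x_{k+1}=x_k^+$ and RESTRICT = false.
* Otherwise set $x_{k+1}=x_k$ and RESTRICT = true.

**Step 4: (Radius update)** If $\|s_k\|_\infty>\delta_k$, set $\delta_{k+1}=\delta_k$. Otherwise choose

$$\delta_{k+1}\in\begin{cases}[\gamma_0\delta_k,\gamma_1\delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_1\delta_k,\delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\gamma_2\delta_k]&\text{if }\rho_k\ge\eta_2.\end{cases}$$

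Increase $k$ by one and return to Step 1.

Step 3 is the acceptance test of [9], applied directly to the trial point as in [6]. The factor $\kappa_\delta$ plays the role of condition (12) in [9]. For $\varepsilon\in(0,\frac12]$ we define

$$N=N(\varepsilon):=\inf\{k:\|g_k\|\le\varepsilon\},\qquad M=M(\varepsilon):=\sup_{k<N}\|\vartheta_k\| .$$

Each iteration costs at least one evaluation of $u$. An entry inserted in iteration $k-1$ equals $|\vartheta_k|$, and we call $k$ its *index*.

## 3 Upper bounds

Assumptions 1 and 2 hold throughout this section. The letter $C$, with or without a subscript, denotes constants that depend only on $d$, $\kappa$ and the constants of the algorithm.

We use three simple facts.

* The violation increases only when an entry is inserted.
* For $k<N$ we have $\|\vartheta_k\|>\varepsilon/\kappa$.
* Since $\delta_k\le\gamma_2^k$, Assumption 1 gives

$$\|\vartheta_k\|\le1+\kappa\kappa_\delta\sum_{l<k}\gamma_2^l\le2^{Ck}. \tag{4}$$

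We first encode filter entries as integer vectors. Define $\psi:\mathbb R_+^d\to\mathbb N^d$ by

$$\psi(z)_i:=\left\lfloor\frac{\log(1+\kappa z_i/\varepsilon)}{\log(1+\gamma_\vartheta/2)}\right\rfloor .$$

**Lemma 1** *If $z$ is inserted before $z'$ and both have index less than $N$, then $\psi(z)\not\le\psi(z')$.*

**Proof:** An entry is removed only in favour of one that dominates it. So when $z'$ is tested, the filter contains some $\bar z\le z$. By (1) there is an $i$ with $z'_i\le\bar z_i-\gamma_\vartheta\mu$, where $\mu=\min(\|z'\|,\|\bar z\|)$. Both norms are at least $z_i'$ and at least $\varepsilon/\kappa$, so $\mu\ge\frac12(z'_i+\varepsilon/\kappa)$. Hence

$$z_i+\varepsilon/\kappa\ge(1+\gamma_\vartheta/2)(z'_i+\varepsilon/\kappa),$$

which gives $\psi(z)_i\ge\psi(z')_i+1$. □

The next lemma bounds the time spent below a given level.

**Lemma 2** *Let $K<N$ and $X\ge1$, and suppose that $\|\vartheta_k\|\le X$ for all $k\le K$. Let $\mathcal A$ be the set of iterations before $K$ in which an entry is inserted. Then*

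$$K\le CX\varepsilon^{-2}\Big(1+\sum_{k\in\mathcal A}\|\vartheta_{k+1}\|^2\Big). \tag{5}$$

*Consequently $K\le CX^3\varepsilon^{-2}\log_2^d(X/\varepsilon)$, and without removal $K\le CX^3\varepsilon^{-2}$.*

**Proof:** Put $C_0=2\kappa^2/(1-\eta_2)$. If $\|s_k\|_\infty\le\delta_k\le\varepsilon/(C_0X)$, then (2) and (3) give

$$|1-\rho_k|\le2\kappa^2X\delta_k/\varepsilon\le1-\eta_2,$$

so the radius does not decrease. Therefore $\delta_k\ge\gamma_0\varepsilon/(C_0X)$ for $k\le K$.

Let $\mathcal S$ be the set of successful iterations before $K$. By (2), each of them reduces $f$ by at least $\varepsilon^2/(CX)$. An iteration $k\in\mathcal A$ increases $f$ by at most $\frac12\|\vartheta_{k+1}\|^2$. Hence $|\mathcal S|$ satisfies the bound in (5). So does $|\mathcal A|$, because each term of the sum exceeds $\varepsilon^2/\kappa^2$.

Let $\mathcal U$ be the set of iterations before $K$ with $\|s_k\|_\infty\le\delta_k$ and $\rho_k<\eta_1$. From $\delta_K\le\gamma_1^{|\mathcal U|}\gamma_2^{|\mathcal S|}$ we obtain $|\mathcal U|\le C(|\mathcal S|+\log_2(X/\varepsilon))$. An iteration outside $\mathcal S\cup\mathcal U\cup\mathcal A$ sets RESTRICT to true. Unless it is iteration $K-1$, it is followed by one in $\mathcal S\cup\mathcal U$. Thus

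$$K\le2|\mathcal S|+2|\mathcal U|+|\mathcal A|+1, \tag{6}$$

and (5) follows.

By Lemma 1 the entries have distinct images under $\psi$, so $|\mathcal A|\le C\log_2^d(X/\varepsilon)$. Without removal, any two entries with norms in $(r/2,r]$ differ by at least $\gamma_\vartheta r/2$ in some component. There are at most $(2/\gamma_\vartheta+1)^d$ such entries. Summing over $r=X,X/2,\dots$ bounds the sum in (5) by $CX^2$. □

We now need a quantitative form of Dickson's lemma. The decomposition in its proof is that of [4, Section 3]. Considering only new records of the norm is what yields the exact number of arrows.

**Lemma 3** *Let $y_1,\dots,y_J\in\mathbb N^d$ satisfy $y_j\not\le y_{j'}$ and $\|y_j\|_\infty<\|y_{j'}\|_\infty$ for $j<j'$. Let $v_1,\dots,v_{J+1}$ be integers with $v_{j+1}=2^{v_j}$ and $2d\|y_j\|_\infty+2\le v_j$ for $j\le J$. Then $v_{J+1}\le E_d(v_1)$.*

**Proof:** A *cell of dimension $i$* is a subset of $\mathbb N^d$ obtained by fixing $d-i$ coordinates. Before step $j$ we keep a list of cells covering all $y$ with $y_l\not\le y$ for every $l<j$. Initially the list consists of $\mathbb N^d$.

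In step $j$, choose a listed cell containing $y_j$, and let $i$ be its dimension. Every point $y$ of this cell with $y_j\not\le y$ is smaller than $y_j$ in a free coordinate. We may therefore replace the cell by $\mu\le d\|y_j\|_\infty$ cells of dimension $i-1$. All coordinate values fixed up to this step are less than $\|y_j\|_\infty$. As the norms increase, the chosen cell always has dimension $i\ge1$.

Let $b_l$ be the number of cells of dimension $l$ before step $j$, and put

$$T_l:=E_l^{(b_l)}\circ\dots\circ E_1^{(b_1)},\qquad \Phi_j:=T_d(v_j).$$

Then $\Phi_1=E_d(v_1)$ and $\Phi_j\ge v_j$. It suffices to show $\Phi_{j+1}\le\Phi_j$.

If $i=1$, equality holds because $v_{j+1}=E_1(v_j)$. Let $i\ge2$ and $w:=T_{i-1}(v_j)$, so that $w\ge v_j\ge2(\mu+1)$. Induction on $l$, using $E_l\le E_{l+1}$, gives $T_l\circ E_1\le E_l\circ T_l$. Also $E_i(w-\mu-1)\ge2(w-\mu-1)\ge w$. Hence

$$E_{i-1}^{(\mu)}\big(T_{i-1}(v_{j+1})\big)\le E_{i-1}^{(\mu+1)}(w)\le E_{i-1}^{(\mu+1)}\big(E_i(w-\mu-1)\big)=E_i(w).$$

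Applying $E_d^{(b_d)}\circ\dots\circ E_{i+1}^{(b_{i+1})}\circ E_i^{(b_i-1)}$ to both ends gives $\Phi_{j+1}\le\Phi_j$. □

**Theorem 1** *With or without removal, $N$ is finite and*

$$\max(M,N)\le E_d(\lceil C\varepsilon^{-2}\rceil).$$

*For each fixed run there is also a constant $C'$, depending on the run, such that $\max(M,N)\le E_d(\lceil C'\log_2(1/\varepsilon)\rceil)$ for all $\varepsilon\in(0,\frac12]$.*

**Proof:** If no entry has index less than $N$, then $M\le1$ and (5) gives $N\le C\varepsilon^{-2}$, which implies both claims.

Otherwise let $z_1$ be the first entry. Let $z_{j+1}$ be the first later entry of index less than $N$ with $\|\psi(z_{j+1})\|_\infty>\|\psi(z_j)\|_\infty$, if there is one. Denote the index of $z_j$ by $k_j$, and put

$$y_j:=\psi(z_j),\qquad \tau_j:=\|y_j\|_\infty+\lceil\log_2(1/\varepsilon)\rceil .$$

If $z_j$ is the last of these entries, put $k_{j+1}:=N$.

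All residuals before $k_{j+1}$ have norm at most $2^{C\tau_j}$. By Lemma 2, also $k_{j+1}\le2^{C\tau_j}$. If $z_{j+1}$ exists, (4) then gives $\tau_{j+1}\le2^{C\tau_j}$. Let $C_1$ be a common constant for these three bounds.

Choose an integer $\Lambda\ge\max(2C_1,2d+2)$ with $\Lambda\le2^{\Lambda/2}$. Then $\Lambda\tau_{j+1}\le2^{\Lambda\tau_j}$. So the numbers $v_1:=\Lambda\tau_1$ and $v_{j+1}:=2^{v_j}$ satisfy $\Lambda\tau_j\le v_j$. By Lemma 1, Lemma 3 applies to every finite initial part of $(y_j)$. Hence there is a last entry $z_J$, and

$$\max(M,N)\le2^{C_1\tau_J}\le v_{J+1}\le E_d(\Lambda\tau_1).$$

Finally, $\tau_1\le C\log_2((1+\|z_1\|)/\varepsilon)$. In a fixed run $z_1$ does not depend on $\varepsilon$, which gives the second claim. In general, (5) with $X=1$ and $\mathcal A=\emptyset$ gives $k_1\le C\varepsilon^{-2}$. Then $\tau_1\le C\varepsilon^{-2}$ by (4). □

The remaining upper bounds rest on the fact that only few different scales can coexist in the filter.

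**Lemma 4** *Suppose that the filter contains, at one time, nonzero entries $z_1,\dots,z_J$ that were inserted in this order and satisfy $\|z_j\|<\gamma_\vartheta\|z_{j+1}\|$. Then $J\le2^d-1$.*

**Proof:** The sets $A_j:=\{i:(z_j)_i\ge\gamma_\vartheta\|z_j\|\}$ are nonempty because $\gamma_\vartheta<1/\sqrt d$. Let $j<j'$. The entry $z_j$ was present when $z_{j'}$ was accepted, so some $i$ satisfies

$$0\le(z_{j'})_i\le(z_j)_i-\gamma_\vartheta\|z_j\| .$$

Then $i\in A_j$. Moreover $(z_{j'})_i\le\|z_j\|<\gamma_\vartheta\|z_{j'}\|$, so $i\notin A_{j'}$. The sets are therefore distinct. □

**Theorem 2** *Without removal, $\max(M,N)\le E_1^{(2^d-1)}(\lceil C\varepsilon^{-2}\rceil)$.*

**Proof:** Put $X_0=1$. Let $k_{j+1}$ be the first $k<N$ with $\|\vartheta_k\|>X_j/\gamma_\vartheta$, if there is one, and put $X_{j+1}=\|\vartheta_{k_{j+1}}\|$. Each $|\vartheta_{k_j}|$ is a filter entry. By Lemma 4 the process ends with some $X_J$, where $J\le2^d-1$. Lemma 2 and (4) give a constant $C_2$ with

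$$\log_2X_{j+1}\le C_2X_j^3\varepsilon^{-2}\quad(j<J),\qquad\max(M,N)\le C_2X_J^3\varepsilon^{-2}.$$

Let $v_1=\lceil16C_2\varepsilon^{-2}\rceil$ and $v_{j+1}=2^{v_j}$. Then $4C_2\varepsilon^{-2}\le2^{v_j/4}$ for all $j\ge1$. Induction on $j$ now gives $C_2X_j^3\varepsilon^{-2}\le v_{j+1}/4$ for $0\le j\le J$. Hence $\max(M,N)\le v_{J+1}\le v_{2^d}$. □

Either of two simple safeguards eliminates the growth.

**Theorem 3**

*(a) Suppose that $\delta_k\le\delta_{\max}$ for all $k$. Then $\sup_k\|\vartheta_k\|\le C$ and $N\le C\varepsilon^{-2}\log_2^d(1/\varepsilon)$, where $C$ now also depends on $\delta_{\max}$.*

*(b) Suppose instead that trial points with $f(x_k^+)>f(x_k)$ are rejected without consulting the filter. Then $M\le1$ and $N\le C\varepsilon^{-2}$.*

**Proof:** (a) One step raises the violation by at most $\Delta:=\kappa\kappa_\delta\delta_{\max}$. Put $R_1=1$ and $R_{j+1}=(R_j+\Delta)/\gamma_\vartheta$. Suppose that $\|\vartheta_K\|>R_{2^d}$ for some $K$.

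For $j\le2^d$, let $k_j<K$ be the last index with $\|\vartheta_{k_j}\|\le R_j$. Iteration $k_j$ inserts an entry of norm at most $R_j+\Delta$. At time $K$ the filter contains this entry or a later one dominating it; call that entry $z_j$. By the choice of $k_j$, we have $R_j<\|z_j\|\le R_j+\Delta$.

For $j<2^d$, all residuals with index in $(k_{j+1},K]$ have norm greater than $R_{j+1}$. So $z_j$ was inserted before $z_{j+1}$, and $\|z_j\|\le\gamma_\vartheta R_{j+1}<\gamma_\vartheta\|z_{j+1}\|$. This contradicts Lemma 4. The bound on $N$ follows from Lemma 2.

(b) Now $f$ never increases. In the proof of Lemma 2 we may take $X=1$, and we obtain $|\mathcal S|\le C\varepsilon^{-2}$ and $|\mathcal A|\le C\log_2^d(1/\varepsilon)$. The claim follows from (6). □

## 4 Lower bounds

All examples are systems $u(x)=0$, so that $\vartheta=u$. The model $m_k^u$ is the first-order Taylor model, and $s_k$ is a global minimizer of the resulting least-squares model. The radius is multiplied by $\gamma_2$ whenever $\|s_k\|_\infty\le\delta_k$ and $\rho_k\ge\eta_2$. We call such a run a *Gauss–Newton run*.

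### 4.1 Prescribing the iterates

Let $e$ be the first unit vector of $\mathbb R^n$.

**Lemma 5** *For $k\ge0$ let $h_k\ge1$, $\theta_k\in\mathbb R^d$ and $J_k\in\mathbb R^{d\times n}$. Suppose that $\|\theta_0\|\le1$, that $\|\theta_{k+1}-\theta_k\|\le3h_k$, and that all columns of $J_k$ have norm at most $2$. Put $x_k=(h_0+\dots+h_{k-1})e$. Then there is a $u\in C^\infty(\mathbb R^n,\mathbb R^d)$ with $u(-e)=0$ and*

$$u(x)=\theta_k+J_k(x-x_k)\quad\text{for }\|x-x_k\|_\infty\le\tfrac13 .$$

*Its derivatives of order $r\ge1$ are bounded by constants depending only on $r$ and $n$.*

**Proof:** Fix a smooth $\sigma$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. Fix a smooth, compactly supported $\omega$ with $\omega(\zeta)=\zeta$ for $|\zeta|\le\frac13$. Write $x=(\xi,\zeta_2,\dots,\zeta_n)$ and $x_k=\xi_ke$, and put

$$\ell_k(x):=\theta_k+J_k\big(\xi-\xi_k,\omega(\zeta_2),\dots,\omega(\zeta_n)\big)^\top .$$

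Also put $\xi_{-1}=-1$, $h_{-1}=1$ and $\ell_{-1}=0$. Define $u=0$ for $\xi\le-1$, and

$$u=\ell_k+\sigma\Big(\frac{\xi-\xi_k}{h_k}\Big)(\ell_{k+1}-\ell_k)\quad\text{for }\xi_k\le\xi\le\xi_{k+1}.$$

On this strip, $\|\ell_{k+1}-\ell_k\|=O(h_k)$. The derivatives of $\ell_k$ and $\ell_{k+1}$ of positive order are $O(1)$, and the $r$-th derivative of the cutoff is $O(h_k^{-r})$. The product rule gives the bounds. □

Since $u$ is affine near each iterate, linear interpolation on nearby points gives the same model as the Taylor expansion. No derivative information is needed to reproduce the runs below.

We arrange the iterates in *blocks* $j=0,1,\dots$. Block $j$ consists of $L_j+1$ iterates and starts with a residual $z_j\ge0$, where $\|z_0\|=1$.

* For a step inside a block, $h_k=\delta_k$ and $\delta_{k+1}=\gamma_2\delta_k$.
* For a step from one block to the next, $h_k=\kappa_\delta\delta_k$ and $\delta_{k+1}=\delta_k$.

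The radius at the end of block $j$ is then $D_j:=\gamma_2^{L_0+\dots+L_j}$. For $j\ge1$ we require:

**(A)** $z_j$ is acceptable for the filter obtained by inserting $z_1,\dots,z_{j-1}$;

**(B)** $\|z_j\|\le D_{j-1}$.

Suppose that $s_k=h_ke$ minimizes the model in every iteration, that $\rho_k\ge\eta_2$ inside the blocks, and that (A) holds. Then Algorithm 1 follows this schedule. Steps inside blocks are successful, and each step between blocks inserts $z_j$. No step is rejected, so RESTRICT stays false. Condition (B) serves to make Lemma 5 applicable.

**Lemma 6** *Let $(z_j,\varepsilon_j)_{j\ge0}$ be a finite or infinite sequence with $z_j\ge0$, $\|z_0\|=1$ and $0<2\varepsilon_j\le\min(1,\|z_j\|)$. Put*

$$L_j:=\big\lfloor\|z_j\|^2/(4\varepsilon_j^2)\big\rfloor-1,$$

*and suppose that (A) and (B) hold. Then there are a solvable system with $n=2$ and a Gauss–Newton run that passes through these blocks, with $\|g_k\|\ge2\varepsilon_j$ throughout block $j$. Assumptions 1 and 2 hold with an absolute constant $\kappa$. For $d\ge3$, each step is the unique minimizer of its model.*

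**Proof:** The residuals $\theta_k$ of block $j$ are the positive multiples of $z_j$ with squared norms

$$\|z_j\|^2-4\varepsilon_j^2l,\qquad l=0,\dots,L_j .$$

All have norm at least $2\varepsilon_j$, and the last has norm less than $\sqrt2$. Inside a block, $\|\theta_{k+1}-\theta_k\|\le2\varepsilon_j\le h_k$. Between blocks, (B) gives $\|\theta_{k+1}-\theta_k\|\le\delta_k+\sqrt2\le3h_k$.

For $k$ in block $j$, choose $w_k\in\mathbb R^d$ with

$$\|w_k\|=2\varepsilon_j,\qquad w_k^\top\theta_k=4\varepsilon_j^2 .$$

This is possible because $\|\theta_k\|\ge2\varepsilon_j$ and $d\ge2$. If $d\ge3$, let $o_k$ be a unit vector orthogonal to $\theta_k$ and $w_k$. If $d=2$, let $o_k=0$. Define

$$J_k:=\Big(-\frac{w_k}{h_k},\ \ \frac{w_k}{2\varepsilon_j}+o_k\Big).$$

If the sequence is finite, we leave the last block with $h_k=\delta_k$ and use $\theta_k=0$, $J_k=0$, $h_k=1$ from then on. Lemma 5 provides $u$.

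The model residual at $s_k=h_ke$ is $\theta_k-w_k$, which is orthogonal to both columns of $J_k$. So $s_k$ minimizes the model, and it does so uniquely if $d\ge3$. The predicted decrease is $2\varepsilon_j^2$. Hence $\rho_k=1$ inside the blocks, and $\rho_k\ge1$ in the final step of a finite sequence.

Moreover,

$$g_k=J_k^\top\theta_k=(-4\varepsilon_j^2/h_k,\ 2\varepsilon_j)^\top,$$

so $2\varepsilon_j\le\|g_k\|\le2\sqrt2\,\varepsilon_j$. This gives $\|g_k\|\le\sqrt2\|\theta_k\|$ and a predicted decrease of at least $\|g_k\|^2/4$, which implies (2). Assumption 1 and (3) follow from the bounds on the first and second derivatives of $u$. □

### 4.2 A long sequence of acceptable entries

Fix $B\ge2$ with $1-1/B\ge\gamma_\vartheta\sqrt d$. Given $\nu\in\{0,1\}$ and an integer $t_0\ge1$, we define a sequence of integer vectors $a$ with $a_1\le\dots\le a_d$.

The first vector is $(t_0,\dots,t_0)$. The *record* $t$ is the largest coordinate that has appeared so far. If $i=i(a)$ is the smallest index with $a_i=a_d$, the successor of $a$ is

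$$\big(a_1,\dots,a_{i-1},\,a_i-1,\,E_\nu(t),\dots,E_\nu(t)\big). \tag{7}$$

Its coordinates are again nondecreasing. With the $j$-th vector $a$ we associate $z_j:=(B^{a_1},\dots,B^{a_d})$.

**Lemma 7** *With removal, the sequence $(z_j)_{j\ge1}$ satisfies (A). For every integer $r\ge t_0$, the integer sequence reaches $(t_0-r,\dots,t_0-r)$. At that moment:*

* *all coordinates that have appeared are at least $t_0-r$;*
* *the record and the number of vectors produced are both at least $E_{d-1+\nu}(r)$.*

**Proof:** Let $a$ be a vector of the sequence, with associated entry $z$, and let $i=i(a)$. Put

$$\bar a:=(a_1,\dots,a_{i-1},a_i-1,\dots,a_i-1).$$

Any nondecreasing vector $a'\ne\bar a$ with the same first $i$ coordinates as $\bar a$ has $i(a')>i$. So the successors of $a$ keep these $i$ coordinates until $\bar a$ is reached. Each of them, including $\bar a$, improves component $i$ of $z$ by

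$$(1-1/B)B^{a_d}\ge\gamma_\vartheta\sqrt d\,B^{a_d}\ge\gamma_\vartheta\|z\| .$$

Since $\bar a\le a$, the entry $z$ is removed at the latest when $\bar a$ is reached. Thus every new vector passes the test against every entry still present, which is (A).

We next claim the following. If $i\le d-1$ and the record at $a$ is $t$, then $\bar a$ is reached, with a record of at least $E_{\nu+d-1-i}(t)$. We use downward induction on $i$.

For $i=d-1$, the last coordinate jumps to $E_\nu(t)$ and then counts down to $\bar a$. For $i\le d-2$, the successor of $a$ has the form

$$(a_1,\dots,a_{i-1},a_i-1,b,\dots,b)$$

with $b=E_\nu(t)\ge2t$. As long as $b>a_i-1$, the induction hypothesis leads from this vector to the one with $b-1$ in place of $b$, and raises the record from $t'$ to at least $E_{\nu+d-2-i}(t')$. Since $a_i\le t$, this happens at least $t$ times before $\bar a$ is reached. The record is then at least $E_{\nu+d-2-i}^{(t)}(1)=E_{\nu+d-1-i}(t)$, as claimed.

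Now apply the claim $r$ times with $i=1$, that is, to constant vectors. We reach $(t_0-r,\dots,t_0-r)$ with a record

$$t\ge E_{\nu+d-2}^{(r)}(t_0)\ge E_{\nu+d-1}(r).$$

The first coordinate never increases, which gives the lower bound on all coordinates. The last coordinate has fallen from $t$ to $t_0-r\le0$ by at most one per step, so at least $t$ vectors have been produced. □

### 4.3 The hard systems

Define

$$t_*(\varepsilon):=\Big\lfloor\log_B\big(\gamma_2^{\varepsilon^{-2}/4-2}/\sqrt d\,\big)\Big\rfloor . \tag{8}$$

Then $t_*(\varepsilon)=\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$. Note that $t_*(\varepsilon)\ge1$ implies $\varepsilon^{-2}>8$.

**Theorem 4** *Consider Algorithm 1 with removal, and let $t_*(\varepsilon_0)\ge1$. There are a solvable smooth system of $d$ equations in two unknowns and a Gauss–Newton run, satisfying Assumptions 1 and 2 with an absolute $\kappa$, such that*

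$$\min(M(\varepsilon),N(\varepsilon))\ge E_d\big(t_*(\varepsilon_0)+\lfloor\log_B(\varepsilon_0/\varepsilon)\rfloor\big)\quad\text{for all }\varepsilon\le\varepsilon_0 .$$

**Proof:** Use (7) with $\nu=1$ and $t_0=t_*(\varepsilon_0)$. Let $z_0\ge0$ be a unit vector. For $j\ge1$ put $\varepsilon_j=\varepsilon_0\min(1,B^{a_1})$, where $a$ is the $j$-th vector. Then $2\varepsilon_j\le\min(1,\|z_j\|)$, and (A) holds by Lemma 7.

We verify (B). For $j=1$ it follows from (8) and $L_0\ge\varepsilon_0^{-2}/4-2$. For $j\ge2$, let $t$ be the record before the $j$-th vector. Some earlier entry $z_l$ has norm at least $B^t\ge2^t$, so $L_l\ge4^t(\varepsilon_0^{-2}/4-2)$. Using $t_0\ge1$ in (8), we get

$$\|z_j\|\le\sqrt d\,B^{2^t}\le(\sqrt d\,B)^{4^t}\le\gamma_2^{L_l}\le D_{j-1}.$$

Lemma 6 provides the system and the run.

Take $r=t_0+\lfloor\log_B(\varepsilon_0/\varepsilon)\rfloor$ in Lemma 7. All blocks up to that of $(t_0-r,\dots,t_0-r)$ have $\varepsilon_j\ge\varepsilon$, and therefore $\|g_k\|>\varepsilon$. There are at least $E_d(r)$ of these blocks, and one of them starts with a residual of norm at least $B^{E_d(r)}$. □

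Taking $\varepsilon=\varepsilon_0$ matches the first bound of Theorem 1, up to the constant inside $E_d$. Fixing $\varepsilon_0$ and letting $\varepsilon\to0$ matches the second in the same sense.

**Theorem 5** *Consider Algorithm 1 without removal, and let $t_*(\varepsilon)\ge1$. There are a solvable smooth system of $d$ equations in two unknowns and a Gauss–Newton run, satisfying Assumptions 1 and 2 with an absolute $\kappa$, such that*

$$\min(M,N)\ge E_1^{(2^d-1)}(t_*(\varepsilon)).$$

**Proof:** List the nonempty subsets of $\{1,\dots,d\}$ as $A_1,\dots,A_{2^d-1}$, in order of nonincreasing size. Let $z_j$ be the positive multiple of the indicator vector of $A_j$ with norm $X_j:=E_1^{(j)}(t_*(\varepsilon))$. Let $z_0\ge0$ be a unit vector, and put $\varepsilon_j=\varepsilon$ for all $j$.

For $1\le l<j$ there is an $i\in A_l\setminus A_j$. It satisfies $(z_j)_i=0\le(z_l)_i-\gamma_\vartheta X_l$, so (A) holds.

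By (8), $X_1\le\gamma_2^{L_0}$ and $\gamma_2^{\varepsilon^{-2}/4-2}\ge2$. Since $L_j\ge X_j(\varepsilon^{-2}/4-2)$, we get $X_{j+1}=2^{X_j}\le\gamma_2^{L_j}$. So (B) holds and Lemma 6 applies. The last block starts with violation $X_{2^d-1}$ and contains at least that many iterates. □

The examples above are least-squares problems in two unknowns. The phenomenon persists for Newton's method on square systems, with one arrow fewer in our lower bound.

**Theorem 6** *Consider Algorithm 1 with removal, and suppose that $\gamma_2\sqrt{1-\eta_2}\ge1$. There are a solvable smooth system with $n=d$ and a run with the following properties. Assumptions 1 and 2 hold with $\kappa$ depending only on $d$. The Jacobian is nonsingular at every iterate, and every step is a full Newton step and is accepted. For all sufficiently small $\varepsilon$,*

$$\min(M,N)\ge E_{d-1}\big(\lfloor\log_B(1/\varepsilon)\rfloor\big).$$

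**Proof:** Put $\lambda=\sqrt{1-\eta_2}$ and use (7) with $\nu=0$ and $t_0=1$. Let $z_0\ge0$ be a unit vector, and let $L_0$ be the least integer with $\gamma_2^{L_0}\ge\sqrt d\,B$. For $j\ge1$, let $L_j\ge0$ be the least integer with $\lambda^{L_j}\|z_j\|\le1$. Block $j$ has the residuals $z_j,\lambda z_j,\dots,\lambda^{L_j}z_j$.

Condition (A) holds by Lemma 7. For (B), we show that whenever a new record $t$ appears, the radius is at least $\sqrt d\,B^t$ at the start of that block and at least $\sqrt d\,B^{2t}$ at its end. The first inequality holds for $t=1$ by the choice of $L_0$. The block multiplies the radius by

$$\gamma_2^{L_j}\ge\lambda^{-L_j}\ge\|z_j\|\ge B^t,$$

which gives the second. The next record is $2t$, so the induction continues. Since the radius never decreases, (B) follows. In particular, $\|\theta_k\|\le h_k$ and $\|\theta_{k+1}-\theta_k\|\le2h_k$ for all $k$.

Let $o_2,\dots,o_d$ be an orthonormal basis of $\theta_k^\perp$, and put

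$$J_k:=\Big(-\frac{\theta_k}{h_k},\ \frac{\theta_k}{\|\theta_k\|}+o_2,\ \dots,\ \frac{\theta_k}{\|\theta_k\|}+o_d\Big).$$

Lemma 5 provides $u$. The matrix $J_k$ is nonsingular, and the Newton step is $h_ke$. Inside the blocks, $\rho_k=1-\lambda^2=\eta_2$, so the algorithm follows the schedule. We have $\|\theta_k\|\le\|g_k\|\le\sqrt d\,\|\theta_k\|$, and the predicted decrease is $\frac12\|\theta_k\|^2$. The assumptions follow as in Lemma 6.

Let $\varepsilon<\min(\lambda^{L_0},1/B)$ and $r=\lfloor\log_B(1/\varepsilon)\rfloor$. Up to and including the block of $(1-r,\dots,1-r)$, we have

$$\|g_k\|\ge\min(\lambda^{L_0},B^{1-r})>\varepsilon .$$

Lemma 7 completes the proof. □

## 5 Consequences for standard parameters

The values suggested in [9] include $\gamma_2=7.5$, $\eta_2=0.9$ and $\gamma_\vartheta=10^{-4}$. For three equations we may take $B=2$, and (8) gives $t_*(0.1)=66$. The hypothesis of Theorem 6 also holds, with $L_0=1$. We obtain the following lower bounds for both $M$ and $N$ in Algorithm 1.

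| Steps | Filter | $\varepsilon$ | Lower bound |
|---|---|---|---|
| Gauss–Newton | with removal | $10^{-1}$ | $2\uparrow\uparrow\uparrow66$ |
| Gauss–Newton | without removal | $10^{-1}$ | $E_1^{(7)}(66)$ |
| Newton | with removal | $10^{-6}$ | $2\uparrow\uparrow19$ |

The constant $\kappa$ in Theorem 4 does not depend on $d$, so we can also let the number of equations grow.

**Corollary 1** *Let $\gamma_2\ge2$ and $\gamma_\vartheta\le1/(2\sqrt d)$. With removal, and with an absolute constant $\kappa$, the worst-case values of $M$ and $N$ are not bounded by any primitive recursive function of $d$ and $\lceil1/\varepsilon\rceil$.*

**Proof:** Take $B=2$ and $\varepsilon=\varepsilon_0=1/(10d)$. Then $t_*(\varepsilon)\ge\lfloor25d^2-2-\frac12\log_2d\rfloor\ge d$, so Theorem 4 gives $\min(M,N)\ge E_d(d)$. The function $d\mapsto E_d(d)$ is a version of the Ackermann function, and it eventually exceeds every primitive recursive function; see [4, Section 5.2]. □

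## 6 Conclusion

Under Lipschitz-type assumptions alone, the multidimensional filter method always reaches a small model gradient. If the filter may accept uphill steps and the radius is uncapped, however, the violation and the number of iterations on the way can be Ackermannian in the number of constraints. The mechanism has two parts. Successful steps enlarge the radius, which permits a large uphill step. Removing a dominated entry discards its margin, which permits the climb to be repeated. Keeping all entries limits the growth to $2^d-1$ exponentials. A cap on the radius, or a monotonicity test like the one in [9], removes it altogether.

The examples are specially constructed and say nothing about typical behaviour. They do not contradict convergence theorems that assume bounded iterates, and we make no claim about software with further safeguards. For square systems with full Newton steps, our bounds leave open whether the exact number of arrows is $d-1$ or $d$.
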